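# Distributional limits of discretized graph cuts without the delta method

Claude

*Autonomous unpublished manuscript*

**Summary.** Balanced graph cuts are a standard tool for clustering, and Li, Munk and Suchan (arXiv, 2024) determined their limiting distributions on a fixed discretization. Their argument combines the multivariate central limit theorem with a chain rule and a delta method for Hadamard directionally differentiable maps. We give a one-page proof of their main theorem, in full generality, from Stirling's formula and Fatou's lemma. The idea is to follow one deterministic sequence of cell counts, along which both the rescaled cut value and the rescaled multinomial probability converge by direct calculation. The explicit limits for Minimum, Ratio, Normalized and Cheeger Cut follow in a few lines, including a correction to the covariance stated for Normalized Cut. For these four cuts the same calculation yields a convergence rate of order $n^{-1/2}$.

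*Keywords:* asymptotic distribution, balanced cut, local limit theorem, multinomial distribution

## 1. Introduction

Many clustering methods split a weighted graph so that little weight crosses between the parts while neither part is too small. Ratio Cut (Hagen and Kahng, 1992), Normalized Cut (Shi and Malik, 2000) and Cheeger Cut (Cheeger, 1970) are the best-known criteria of this kind. For graphs built from random samples, García Trillos et al. (2016) proved consistency of such cuts. Distributional limits were obtained by Li et al. (2024), who bin the sample into finitely many cells and cut the graph of cell counts.

Their proof follows the standard route for optimal values, due to Shapiro (1991). One starts from a central limit theorem, differentiates the objective and the minimum in the Hadamard directional sense (Danskin, 1967; Shapiro, 1990), and applies the directional delta method (see also Dümbgen, 1993; Fang and Santos, 2019). The delta method rests in turn on an almost sure representation theorem or on the extended continuous mapping theorem. Recent work on optimal values, such as Nguyen et al. (2026), proceeds in the same way, and we know of no other proof for graph cuts.

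For cell counts, this machinery can be dispensed with. The Hadamard derivative describes a function along sequences $p+h_n/\sqrt n$ with $h_n\to z$. Stirling's formula describes multinomial probabilities along *the same sequences*. The expectation of a test function of the cut is therefore an integral over $z$ whose integrand converges pointwise, and Fatou's lemma finishes the proof.

The ingredients are classical. The Stirling computation is the local de Moivre–Laplace theorem; see Ouimet (2021) for a refined version. Passing from local to distributional limits through step densities goes back to Scheffé (1947) and Okamoto (1959); see also Billingsley (1999, Section 3). Carter (2002) and Ouimet (2021) use rounding to compare multinomial and normal experiments. Evaluating a difference quotient along convergent sequences is also the first step in proofs of the delta method. Our contribution is to carry out the local calculation on the cut statistic itself, so that no weak limit has to be transported through a map.

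### 1.1. Informal statement of the main theorem

Write $\mathrm{XC}$ for the optimal value of a balanced cut, $\mathcal G$ for the graph of cell probabilities, and $\mathcal G_n$ for the graph of cell frequencies.

**Theorem 3.3 (informal; Li et al., 2024).** *Suppose that the balancing terms are Hadamard directionally differentiable, and let $\mathcal S_*$ collect the optimal partitions of $\mathcal G$.*

*(i) There are explicit functions $Z_S^{\mathrm{XC}}$ of one Gaussian vector such that*
$$\sqrt n\,\bigl(\mathrm{XC}(\mathcal G_n)-\mathrm{XC}(\mathcal G)\bigr)\xrightarrow{D}\min_{S\in\mathcal S_*}Z_S^{\mathrm{XC}}.$$

*(ii) When the derivatives are linear, as for Minimum, Ratio and Normalized Cut, $(Z_S^{\mathrm{XC}})_{S\in\mathcal S_*}$ is centred Gaussian with an explicit covariance. This also holds for Cheeger Cut when no optimal partition has two sides of equal volume.*

### 1.2. Outline

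Section 2 fixes the model and Section 3 states the results, numbered as in Li et al. (2024). Section 4 gives the rate and two variations of the hypotheses. Section 5 compares the two proofs. All proofs are in the Appendix, and that of the main theorem is the first one in Section A.2.

## 2. Modelling and assumptions

We use the model of Li et al. (2024), omitting a moment condition that will not be needed.

**(M1)** The observations $X_1,\dots,X_n$ are independent with common law $\nu$.

**(M2)** The support of $\nu$ is the disjoint union of fixed measurable cells $D_1,\dots,D_m$, where $m\ge2$.

Let $p_i=\nu(D_i)$, which may be zero, and let $Y_i$ count the observations in $D_i$. Then $Y\sim\mathrm{Mult}(n,p)$. Fix a simple graph on $V=\{1,\dots,m\}$, for example the $t$-neighbourhood graph of the cells, and write $i\sim j$ for adjacency.

**Definition 1.** Let $\mathcal S=\{S:\emptyset\ne S\subsetneq V\}$. Given balancing terms $\mathrm{bal}_S:\mathbb R^m\to\mathbb R$ for $S\in\mathcal S$, put
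$$\mathrm{cut}_S(x)=\sum_{i\in S}\ \sum_{j\notin S,\,j\sim i}x_ix_j,\qquad \mathrm{vol}_S(x)=\sum_{i\in S}\sum_{j\sim i}x_ix_j,\qquad g_S(x)=\frac{\mathrm{cut}_S(x)}{\mathrm{bal}_S(x)}.$$
The *population graph* $\mathcal G$ has edge weights $p_ip_j$, and the *empirical graph* $\mathcal G_n$ has edge weights $Y_iY_j/n^2$. Their cut values at $S$ are $\mathrm{XC}_S(\mathcal G)=g_S(p)$ and $\mathrm{XC}_S(\mathcal G_n)=g_S(Y/n)$. For either graph, $\mathrm{XC}=\min_{S\in\mathcal S}\mathrm{XC}_S$. We abbreviate $\mathrm{vol}(S)=\mathrm{vol}_S(p)$.

The four standard choices are as follows.

| Cut | $\mathrm{XC}$ | $\mathrm{bal}_S$ |
|---|---|---|
| Minimum Cut | $\mathrm{MC}$ | $1$ |
| Ratio Cut | $\mathrm{RC}$ | $\lvert S\rvert\,\lvert S^c\rvert$ |
| Normalized Cut | $\mathrm{NC}$ | $\mathrm{vol}_S\cdot\mathrm{vol}_{S^c}$ |
| Cheeger Cut | $\mathrm{CC}$ | $\min\{\mathrm{vol}_S,\mathrm{vol}_{S^c}\}$ |

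A general balancing term is subject to one assumption.

**(M3)** Each $\mathrm{bal}_S$ is nonzero at $p$ and has a Hadamard directional derivative $\mathrm{bal}_S'$ there (see Section A.1).

That $\mathrm{bal}_S(p)\ne0$ is implicit in Li et al. (2024), since otherwise $\mathrm{XC}_S(\mathcal G)$ is undefined. For counts $Y$ at which an empirical denominator vanishes, the cut values may be assigned arbitrary real numbers. The results hold for every such assignment.

## 3. Main results

Throughout, $Z\sim\mathcal N_m(0,\Sigma)$ with $\Sigma=\mathrm{diag}(p)-pp^\top$. The gradients $q_S$ of $\mathrm{cut}_S$ and $v_S$ of $\mathrm{vol}_S$ at $p$ have entries
$$q_{i,S}=\begin{cases}\sum_{j\notin S,\,j\sim i}p_j,& i\in S,\\ \sum_{j\in S,\,j\sim i}p_j,& i\notin S,\end{cases}\qquad v_{i,S}=q_{i,S}+2\cdot\mathbf 1_{i\in S}\sum_{j\in S,\,j\sim i}p_j .$$
Define
$$L_S(z)=\frac{\langle q_S,z\rangle-\mathrm{XC}_S(\mathcal G)\,\mathrm{bal}_S'(z)}{\mathrm{bal}_S(p)},\qquad Z_S^{\mathrm{XC}}=L_S(Z).\tag{3.1}$$

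The first statement treats all partitions simultaneously.

**Theorem 3.1.** *Assume (M1)–(M3).*

*(i) As $n\to\infty$,*
$$\Bigl(\sqrt n\,\bigl(\mathrm{XC}_S(\mathcal G_n)-\mathrm{XC}_S(\mathcal G)\bigr)\Bigr)_{S\in\mathcal S}\xrightarrow{D}\bigl(Z_S^{\mathrm{XC}}\bigr)_{S\in\mathcal S}.$$

*(ii) The variables $Z_S^{\mathrm{XC}}$ for which $\mathrm{bal}_S'$ is linear are jointly centred Gaussian, with covariances*
$$\Sigma^{\mathrm{XC}}_{T,S}=\sum_{i=1}^m p_i\,c_{i,T}\,c_{i,S}-\langle p,c_T\rangle\langle p,c_S\rangle,\qquad c_S=\frac{q_S-\mathrm{XC}_S(\mathcal G)\,\nabla\mathrm{bal}_S(p)}{\mathrm{bal}_S(p)}.\tag{3.2}$$

For the standard cuts this takes the following form.

**Corollary 3.2.** *Assume (M1) and (M2). For Normalized and Cheeger Cut, assume also that $\mathrm{vol}(S)>0$ for all $S\in\mathcal S$, as is the case when $\mathcal G$ is connected by edges of positive weight. Then all four cuts satisfy (M3), and the following hold.*

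*(i) For $\mathrm{XC}\in\{\mathrm{MC},\mathrm{RC},\mathrm{NC}\}$, the limit in Theorem 3.1 is centred Gaussian with*
$$\Sigma^{\mathrm{XC}}_{T,S}=\sum_{i=1}^m p_i\,c_{i,T}\,c_{i,S}-4\,\mathrm{XC}_T(\mathcal G)\,\mathrm{XC}_S(\mathcal G),$$
*where $c_S$ equals, respectively,*
$$q_S,\qquad \frac{q_S}{|S||S^c|},\qquad \frac{q_S}{\mathrm{vol}(S)\,\mathrm{vol}(S^c)}-\mathrm{NC}_S(\mathcal G)\Bigl(\frac{v_S}{\mathrm{vol}(S)}+\frac{v_{S^c}}{\mathrm{vol}(S^c)}\Bigr).$$

*(ii) For Cheeger Cut and $\mathrm{vol}(S)\le\mathrm{vol}(S^c)$, put $c_S=(q_S-\mathrm{CC}_S(\mathcal G)\,v_S)/\mathrm{vol}(S)$. Then*
$$Z_S^{\mathrm{CC}}=Z_{S^c}^{\mathrm{CC}}=\begin{cases}\langle c_S,Z\rangle,&\mathrm{vol}(S)<\mathrm{vol}(S^c),\\ \max\{\langle c_S,Z\rangle,\langle c_{S^c},Z\rangle\},&\mathrm{vol}(S)=\mathrm{vol}(S^c).\end{cases}$$

*(iii) The variables $Z_S^{\mathrm{CC}}$ with $\mathrm{vol}(S)<\mathrm{vol}(S^c)$ are jointly centred Gaussian with $\Sigma^{\mathrm{CC}}_{T,S}=\sum_i p_i\,c_{i,T}\,c_{i,S}$.*

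Thus the "random mixture of Gaussians" that Li et al. (2024) obtain for Cheeger Cut is the larger of two jointly Gaussian variables.

The Normalized Cut covariance above differs from the one in their Corollary 3.2. For $i\in S$, their expression amounts to taking $\partial_i\mathrm{bal}_S(p)=q_{i,S}(\mathrm{vol}(S)+3\,\mathrm{vol}(S^c))$, which is correct only if $\sum_{j\sim i}p_j=2q_{i,S}$. For example, take a single edge and $p=(1/2,1/2)$. Then $g_{\{1\}}(x)=1/(x_1x_2)$ is stationary at $p$ on the line $x_1+x_2=1$, so the limiting variance is $0$. This agrees with part (i), whereas their expression gives $512$. Their general formula, which is (3.2), and their main theorem are unaffected.

The main theorem concerns the optimal value.

**Theorem 3.3.** *Assume (M1)–(M3), and let $\mathcal S_*=\{S\in\mathcal S:\mathrm{XC}_S(\mathcal G)=\mathrm{XC}(\mathcal G)\}$. Then, jointly with the convergence in Theorem 3.1,*
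$$\sqrt n\,\bigl(\mathrm{XC}(\mathcal G_n)-\mathrm{XC}(\mathcal G)\bigr)\xrightarrow{D}\min_{S\in\mathcal S_*}Z_S^{\mathrm{XC}}.$$

## 4. Extensions and variations

### 4.1. A rate of convergence

Because the proof is a direct calculation, one can keep its error terms. The resulting bound allows several optimal partitions as well as equal volumes. It is not needed for Section 3.

**Proposition 4.1.** *For the four cuts, under the assumptions of Corollary 3.2, there is a constant $C$ depending only on $p$ and the graph such that*
$$\Bigl|\,\mathbb E f\Bigl(\sqrt n\bigl(\mathrm{XC}(\mathcal G_n)-\mathrm{XC}(\mathcal G)\bigr)\Bigr)-\mathbb E f\Bigl(\min_{S\in\mathcal S_*}Z_S^{\mathrm{XC}}\Bigr)\Bigr|\le\frac{C}{\sqrt n}$$
*for all $n$ and all $1$-Lipschitz functions $f:\mathbb R\to[0,1]$.*

### 4.2. Other hypotheses

The informal statement in Li et al. (2024) places the differentiability assumption on the objectives $g_S$ instead of the balancing terms. Our proof covers this reading too. With $L_S$ the directional derivative of $g_S$, the convergence in (A.3) holds by definition, and in the linear case $c_S=\nabla g_S(p)$.

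The proof is also unchanged if $\mathcal S$ is replaced by any nonempty subfamily, for instance to discard sets of volume zero.

## 5. Conclusion and discussion

The table shows what replaces each component of the original proof.

| Task | Li et al. (2024) | Present proof |
|---|---|---|
| Gaussian approximation | Multivariate central limit theorem | Stirling's formula |
| A fixed partition | Factorization through $\mathbb R^{m+1}$ and the directional chain rule | Identity (A.3) |
| The optimal partition | Lemma on the directional derivative of the minimum | Minimum of finitely many numerical sequences |
| Passage to distributions | Directional delta method, applied twice | Fatou's lemma |
| Linear derivatives | Ordinary delta method | Read off from (3.1) |
| Cheeger Cut | Second factorization, through $\mathbb R^{m+2}$, and a random set | Minimum of two increments |

Of the theory of weak convergence, only the definition is used. No tightness or tail estimate is required, and neither is continuity of the derivative or uniformity of any remainder. The economy comes from the explicit multinomial probabilities, so the argument does not replace the delta method for general estimators. The bootstrap and Xist results of Li et al. (2024) are separate from their main theorem and are not treated here.

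## A. Appendix

Section A.1 recalls the definition behind (M3). Section A.2 proves the results of Section 3, and Section A.3 proves the rate. Beyond calculus and linear algebra, we use two facts.

- *Stirling's formula:* $r!=\sqrt{2\pi r}\,(r/e)^r\,(1+O(1/r))$ for integers $r\ge1$.
- *Fatou's lemma:* $\liminf_n\int F_n\ge\int\liminf_n F_n$ for measurable functions $F_n\ge0$.

### A.1. Hadamard directional differentiability

**Definition 2** (see Shapiro, 1990). A function $b:\mathbb R^m\to\mathbb R$ has *Hadamard directional derivative* $b':\mathbb R^m\to\mathbb R$ at $p$ if
$$\frac{b(p+t_nh_n)-b(p)}{t_n}\to b'(z)\qquad\text{whenever } h_n\to z,\quad t_n>0,\quad t_n\to0 .$$
The map $b'$ may be nonlinear. If it is linear, then $b'(z)=\langle\nabla b(p),z\rangle$.

### A.2. Proof of the main results

**Proof of Theorems 3.1 and 3.3.** Number the cells so that $p_1,\dots,p_k$ are the positive probabilities. If $k=1$, then $Y/n=p$, $Z=0$ and $L_S(0)=0$, so there is nothing to prove. Otherwise put $d=k-1$ and
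$$H=\{z\in\mathbb R^m: z_1+\dots+z_k=0,\ z_i=0\text{ for }i>k\},\qquad dz=dz_1\cdots dz_d .$$
The vector $Z$ lies in $H$ almost surely. The covariance matrix $(p_i\delta_{ij}-p_ip_j)_{i,j\le d}$ of its first $d$ coordinates has determinant $p_1\cdots p_k$ and inverse $(\delta_{ij}/p_i+1/p_k)_{i,j\le d}$. Hence its density on $H$ is
$$\varphi(z)=\frac{1}{\sqrt{(2\pi)^d\,p_1\cdots p_k}}\exp\Bigl(-\sum_{i\le k}\frac{z_i^2}{2p_i}\Bigr).$$

*Step 1: rounding.* For $z\in H$, define $y$, $x$ and $h$, all depending on $n$ and $z$, by
$$y_i=\lfloor np_i+\sqrt n\,z_i\rfloor\quad(i\ne k),\qquad y_k=n-\sum_{i\ne k}y_i,\qquad x=\frac yn=p+\frac h{\sqrt n}.\tag{A.1}$$
Let $U_n\in\mathbb R^{|\mathcal S|+1}$ consist of the statistics in Theorem 3.1(i), followed by the one in Theorem 3.3. Let $u_n(z)$ be its value when $Y=y$, or $0$ if $y$ has a negative entry. Each possible value of $Y$ arises in (A.1) from a cube of points $(z_1,\dots,z_d)$ of volume $n^{-d/2}$. So for every bounded $f$,
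$$\mathbb E f(U_n)=\int_H f(u_n(z))\,\varphi_n(z)\,dz,\qquad\text{where }\ \varphi_n(z)=n^{d/2}\,\mathbb P(Y=y).\tag{A.2}$$
Now fix $z\in H$. We have $h\in H$ and $|h_i-z_i|\le d/\sqrt n$. Thus $h\to z$, $x\to p$, and $y_1,\dots,y_k\to\infty$.

*Step 2: the cut values converge.* By (M3), $\beta_S:=\sqrt n\,(\mathrm{bal}_S(x)-\mathrm{bal}_S(p))\to\mathrm{bal}_S'(z)$. In particular $\mathrm{bal}_S(x)\to\mathrm{bal}_S(p)\ne0$. Expanding the quadratic form $\mathrm{cut}_S$ gives, for large $n$,
$$\Delta_S:=\sqrt n\,\bigl(g_S(x)-g_S(p)\bigr)=\frac{\langle q_S,h\rangle+\mathrm{cut}_S(h)/\sqrt n-g_S(p)\,\beta_S}{\mathrm{bal}_S(x)}\longrightarrow L_S(z).\tag{A.3}$$
The last coordinate of $u_n(z)$ is
$$\min_{S\in\mathcal S}\Bigl\{\Delta_S+\sqrt n\,\bigl(g_S(p)-\mathrm{XC}(\mathcal G)\bigr)\Bigr\}.$$
The second summand is zero for $S\in\mathcal S_*$ and tends to $+\infty$ otherwise. Since $\mathcal S$ is finite,
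$$u_n(z)\to u(z):=\Bigl((L_S(z))_{S\in\mathcal S},\ \min_{S\in\mathcal S_*}L_S(z)\Bigr).$$
As a pointwise limit of step functions, $u$ is measurable on $H$.

*Step 3: the probabilities converge.* Stirling's formula, applied to $\mathbb P(Y=y)=n!\prod_{i\le k}p_i^{y_i}/y_i!$, gives
$$\varphi_n(z)=\frac{1+O(1/n)}{\sqrt{(2\pi)^d\,x_1\cdots x_k}}\exp\Bigl(-\sum_{i\le k}nx_i\log\frac{x_i}{p_i}\Bigr).\tag{A.4}$$
By Taylor expansion at $p_i$,
$$nx_i\log\frac{x_i}{p_i}=\sqrt n\,h_i+\frac{h_i^2}{2p_i}+O\Bigl(\frac{|h_i|^3}{\sqrt n}\Bigr).\tag{A.5}$$
The terms $\sqrt n\,h_i$ sum to zero, so $\varphi_n(z)\to\varphi(z)$.

*Step 4: integration.* Let $f$ be continuous with values in $[0,1]$. By Steps 2 and 3, Fatou's lemma in (A.2) yields
$$\liminf_{n\to\infty}\mathbb E f(U_n)\ge\int_H f(u(z))\,\varphi(z)\,dz=\mathbb E f(u(Z)).$$
The same inequality for $1-f$ shows that $\mathbb E f(U_n)\to\mathbb E f(u(Z))$. Hence $U_n\xrightarrow{D}u(Z)$, which is Theorem 3.1(i) together with Theorem 3.3.

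Finally, if $\mathrm{bal}_S'$ is linear, then (3.1) reads $Z_S^{\mathrm{XC}}=\langle c_S,Z\rangle$. Such variables are jointly centred Gaussian with covariances $c_T^\top\Sigma\,c_S$, which is (3.2). ∎

**Proof of Corollary 3.2.** Since $\mathrm{cut}_S$ and $\mathrm{vol}_S$ are quadratic forms,
$$\langle p,q_S\rangle=2\,\mathrm{cut}_S(p),\qquad\langle p,v_S\rangle=2\,\mathrm{vol}(S).\tag{A.6}$$

(i) The three balancing terms are polynomials that are positive at $p$, so (M3) holds. Their gradients at $p$ are $0$, $0$ and $\mathrm{vol}(S^c)\,v_S+\mathrm{vol}(S)\,v_{S^c}$, which gives the stated $c_S$. By (A.6), $\langle p,c_S\rangle$ equals $2\,\mathrm{MC}_S(\mathcal G)$, $2\,\mathrm{RC}_S(\mathcal G)$ and $-2\,\mathrm{NC}_S(\mathcal G)$, respectively. Substitute this into (3.2).

(ii) If $\mathrm{vol}(S)<\mathrm{vol}(S^c)$, then $\mathrm{bal}_S=\mathrm{vol}_S$ near $p$, so $\mathrm{bal}_S'(z)=\langle v_S,z\rangle$. If the volumes are equal, the increment of $\mathrm{bal}_S$ is the smaller of the increments of $\mathrm{vol}_S$ and $\mathrm{vol}_{S^c}$, so
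$$\mathrm{bal}_S'(z)=\min\{\langle v_S,z\rangle,\langle v_{S^c},z\rangle\}.$$
In (3.1), the factor $-\mathrm{CC}_S(\mathcal G)\le0$ turns this minimum into a maximum. As $\mathrm{cut}_S$ and $\mathrm{bal}_S$ are invariant under $S\mapsto S^c$, both (M3) and the formula follow.

(iii) By (A.6), $\langle p,c_S\rangle=0$. Apply (3.2). ∎

### A.3. Proof of Proposition 4.1

Keep the notation above, with $k\ge2$, and let $\tau_n$ and $\tau$ be the last coordinates of $u_n$ and $u$. Put $\varepsilon=(1+\|z\|)^3/\sqrt n$. All constants below depend only on $p$ and the graph. By (A.1), each of
$$1/n,\qquad \|x-p\|,\qquad(1+\|z\|)\,\|h-z\|,\qquad(1+\|h\|)^3/\sqrt n$$
is $O(\varepsilon)$.

Suppose first that $\varepsilon\le\varepsilon_0$, for a sufficiently small constant $\varepsilon_0>0$. Then $x_i\ge p_i/2$ for $i\le k$, and (A.4) and (A.5) give $\varphi_n(z)=(1+O(\varepsilon))\,\varphi(z)$.

Near $p$, each $g_S$ is either a smooth function or the maximum of two smooth functions that agree at $p$. Taylor's theorem therefore gives $\Delta_S=L_S(z)+O(\varepsilon)$. By continuity, only partitions in $\mathcal S_*$ can be optimal at $x$, so $\tau_n(z)=\tau(z)+O(\varepsilon)$. For some constant $K$ we obtain
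$$f(\tau_n(z))\,\varphi_n(z)\ge\bigl(f(\tau(z))-K\varepsilon\bigr)\,\varphi(z).$$

Enlarge $K$ so that $K\ge1/\varepsilon_0$. The inequality then also holds for $\varepsilon>\varepsilon_0$, because its right-hand side is negative there. Integrating over $H$ as in (A.2) gives
$$\mathbb E f\Bigl(\sqrt n\bigl(\mathrm{XC}(\mathcal G_n)-\mathrm{XC}(\mathcal G)\bigr)\Bigr)\ge\mathbb E f(\tau(Z))-\frac{K\,\mathbb E(1+\|Z\|)^3}{\sqrt n}.$$
Replacing $f$ by $1-f$ gives the matching upper bound. ∎

## References

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd edn. Wiley.

Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* 30, 708–730.

Cheeger, J. (1970). A lower bound for the smallest eigenvalue of the Laplacian. In *Problems in Analysis*, 195–199. Princeton University Press.

Danskin, J. M. (1967). *The Theory of Max-Min and its Application to Weapons Allocation Problems*. Springer.

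Dümbgen, L. (1993). On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields* 95, 125–140.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Rev. Econ. Stud.* 86, 377–412.

García Trillos, N., Slepčev, D., von Brecht, J., Laurent, T. and Bresson, X. (2016). Consistency of Cheeger and ratio graph cuts. *J. Mach. Learn. Res.* 17(181), 1–46.

Hagen, L. and Kahng, A. B. (1992). New spectral methods for ratio cut partitioning and clustering. *IEEE Trans. Comput.-Aided Des.* 11, 1074–1085.

Li, H., Munk, A. and Suchan, L. (2024). Distributional limits of graph cuts on discretized grids. arXiv:2407.15297.

Nguyen, H. D., Westerhout, J. and Guo, X. (2026). On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153.

Okamoto, M. (1959). A convergence theorem for discrete probability distributions. *Ann. Inst. Statist. Math.* 11, 107–112.

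Ouimet, F. (2021). A precise local limit theorem for the multinomial distribution and some applications. *J. Statist. Plann. Inference* 215, 218–233.

Scheffé, H. (1947). A useful convergence theorem for probability distributions. *Ann. Math. Statist.* 18, 434–438.

Shapiro, A. (1990). On concepts of directional differentiability. *J. Optim. Theory Appl.* 66, 477–487.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.* 30, 169–186.

Shi, J. and Malik, J. (2000). Normalized cuts and image segmentation. *IEEE Trans. Pattern Anal. Mach. Intell.* 22, 888–905.
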